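# Ball convergence of a bi-parametric sixth order scheme: how the radius depends on the parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the largest ball of convergence of the scheme of Bahl, Cordero, Sharma and Torregrosa, for one fixed equation, as a function of the two parameters. Consider a regular solution of a holomorphic equation in complex Banach spaces. Convergence on a ball of radius $\rho$ for all parameters in a compact set $E$ implies convergence on the ball of radius $\rho/\Phi_E(p)$ for any other parameter pair $p$. Here $\Phi_E$ is Siciak's extremal function, taken in suitable coordinates. No Lipschitz constant enters, and this is the best bound valid in all dimensions. In finite dimensions, minus the logarithm of the radius is plurisubharmonic with logarithmic growth. Conversely, polynomial systems of sufficiently high dimension realize every continuous function of this kind, to any accuracy on any compact set. For real balls there is no such restriction: the radii of real polynomial systems approximate every positive continuous function on a compact set of parameters.

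**Keywords**

Bi-parametric iterative scheme, Banach space, ball convergence, plurisubharmonic function, Siciak extremal function.

**AMS Subject Classification**

65J15, 65H10, 32U05, 32U35.

**Contents**

1. Introduction
2. Ball convergence
3. Numerical examples

References

## 1. Introduction

Let $X,Y$ be Banach spaces, let $D\subseteq X$ be open and convex, and let $G:D\to Y$ be Fréchet differentiable. To approximate a solution $x_*$ of

$$G(x)=0, \tag{1.1}$$

Bahl, Cordero, Sharma and Torregrosa [2] proposed the scheme

$$\begin{aligned}
y_n&=x_n-\tfrac23G'(x_n)^{-1}G(x_n),\\
z_n&=x_n-\Big[I+\tfrac34M_n\big(I+6(4I-3\alpha M_n)^{-1}M_n\big)\Big]G'(x_n)^{-1}G(x_n),\\
x_{n+1}&=z_n-\big(\beta G'(x_n)+\gamma G'(y_n)\big)^{-1}\big(G'(x_n)+\delta G'(y_n)\big)G'(x_n)^{-1}G(z_n).
\end{aligned}\tag{1.2}$$

Here $M_n=I-G'(x_n)^{-1}G'(y_n)$, $\beta=\frac{2-3\gamma}5$ and $\delta=\frac{2\gamma-3}5$. The free parameters are $\alpha$ and $\gamma\ne-1$. We replace them by

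$$p=(a,b),\qquad a=\frac{3\alpha}4,\qquad b=\frac{5\gamma}{2(1+\gamma)}.$$

Since $\beta+\gamma=1+\delta=\frac25(1+\gamma)$, the last two substeps become

$$z_n=x_n-H_a(M_n)G'(x_n)^{-1}G(x_n),\qquad x_{n+1}=z_n-W_b(M_n)G'(x_n)^{-1}G(z_n),\tag{1.3}$$

where

$$H_a(M)=I+\tfrac34M+\tfrac98M^2(I-aM)^{-1},\qquad W_b(M)=I+\tfrac32M(I-bM)^{-1}.$$

We use this form for all $a,b$, including $b=\frac52$, which corresponds to $\gamma=\infty$.

Order six was proved in [2] for systems in $\mathbb R^j$. Argyros and George [1] then considered Banach spaces and gave a radius of convergence in terms of Lipschitz-type majorants of $G'$. Their conditions cover only a narrow window of parameters. Inequality (2.8) of [1] requires $6|4-3\alpha|<1$, and condition (2.5) there requires $1+|\delta|<2|1+\delta|$. Together these mean

$$\tfrac{23}{24}<a<\tfrac{25}{24},\qquad 1<b<3.\tag{1.4}$$

This leads to our question. *If some members of the family converge on a given ball, on what ball must the other members converge, for the same equation?*

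Let $r_G(p)\in[0,\infty]$ be the radius of the largest open ball about $x_*$ from every point of which the scheme is well defined and converges to $x_*$. As a motivating example, take

$$G(t,w)=(t,\;e^tw)\quad\text{on }\mathbb C^2.\tag{1.5}$$

For this operator $r_G(p)=\infty$ at exactly four parameter pairs, while $r_G(p)\to0$ as $\gamma\to-1$ (Example 3.1). So the radius can vary greatly among methods of the same order.

We determine the law that governs this variation.

- For holomorphic $G$ with $G'(x_*)$ invertible, $r_G\ge\rho$ on a compact set $E$ implies $r_G\ge\rho/\Phi_E$ everywhere. If the ball is also invariant for the parameters in $E$, explicit sixth order error bounds follow (Theorem 2.2).
- For such $G$, fewer than half of the members in any convex region of real $(a,b)$ can have twelve times the radius of a given member of the region, if that radius is finite. Also, global convergence holds either for all parameters or for no set of real parameters of positive area (Corollary 2.3).
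- If the dimension is unrestricted, the factor $1/\Phi_E$ is optimal for every $E$ and $p$. More generally, plurisubharmonicity and logarithmic growth are, up to approximation, the only constraints on $-\log r_G$. For real balls no constraint remains (Theorem 2.7).

Classical sharp radii, such as those for Newton's method in [11, 13], describe the worst equation in a class. The results above compare the true radii of different methods on each individual equation.

The closest ideas come from complex dynamics. Pérez-Marco [10] used the Bernstein–Walsh inequality to prove an "all parameters or almost none" alternative for the convergence of linearizing series. Subharmonic dependence of linearization radii on parameters is studied in [4], and basins of Newton's method in two complex variables in [7]. The tools we take from pluripotential theory are classical [3, 8, 12]; see [9] for a survey. To our knowledge, their use for convergence balls and the construction that proves the converse are new.

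Section 2 contains the theorems and their proofs, and Section 3 the examples.

## 2. Ball convergence

We first introduce the functions of the parameters that appear in the results. For $p=(a,b)\in\mathbb C^2$ put

$$|p|=\max\{|a|,|b|\},\qquad \omega(p)=1+|p|.$$

The Lelong class $\mathcal L$ consists of the plurisubharmonic functions $\varphi$ on $\mathbb C^2$ for which $\varphi-\log\omega$ is bounded above. We include the constant $-\infty$. For a nonempty compact set $E\subset\mathbb C^2$, Siciak's extremal function is

$$\Phi_E(p)=\sup\big\{|P(p)|^{1/d}:\ d\ge1,\ P\text{ a polynomial},\ \deg P\le d,\ |P|\le1\text{ on }E\big\}\in[1,\infty].\tag{2.1}$$

We use the following known facts.

**(F1)** If $O\subseteq\mathbb C^2\times\mathbb C$ is open, pseudoconvex and contains $\mathbb C^2\times\{0\}$, then
$$p\mapsto-\log\sup\{\rho:(p,t)\in O\text{ for all }|t|<\rho\}$$
is plurisubharmonic or identically $-\infty$. This follows from [6, Theorem 2.6.7], applied to the norms $\max\{j|p|,|t|\}$ with $j\to\infty$.

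**(F2)** (Siciak, Zakharyuta; see [8, Section 5.1].) For compact $E$,
$$\log\Phi_E=\sup\{\varphi\in\mathcal L:\varphi\le0\text{ on }E\}.$$

**(F3)** (Siciak's product formula; see [8, Chapter 5].) For a real rectangle $E=[a_1,a_2]\times[b_1,b_2]$ with $a_1<a_2$ and $b_1<b_2$,
$$\Phi_E(a,b)=\max\Big\{J\Big(\frac{2a-a_1-a_2}{a_2-a_1}\Big),\,J\Big(\frac{2b-b_1-b_2}{b_2-b_1}\Big)\Big\},\qquad J(\xi)=\max_\pm\big|\xi\pm\sqrt{\xi^2-1}\big|.$$

**(F4)** (Siciak [12]; see [8, Section 5.1].) Let $h:\mathbb C^3\to[0,\infty)$ be continuous, plurisubharmonic and positive away from $0$, with $h(\lambda\xi)=|\lambda|h(\xi)$ for $\lambda\in\mathbb C$. Then $h$ is the supremum of the functions $|Q|^{1/\deg Q}\le h$, where $Q$ is a homogeneous polynomial.

**(F5)** (Brudnyi and Ganzburg [3].) Let $K\subset\mathbb R^2$ be compact and convex, and let $E\subseteq K$ have area $|E|>0$. Put $s=\sqrt{1-|E|/|K|}$. Every real polynomial of degree at most $d$ satisfies
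$$\sup_K|P|\le T_d\Big(\frac{1+s}{1-s}\Big)\sup_E|P|,$$
where $T_d$ is the Chebyshev polynomial.

Write $B(x,\rho)$ for the open ball. Our conditions (H) are:

**(h1)** $X,Y$ are nonzero complex Banach spaces, $D\subseteq X$ is open and convex, and $G:D\to Y$ is complex Fréchet differentiable, that is, holomorphic.

**(h2)** $x_*\in D$, $G(x_*)=0$, and $G'(x_*)$ has a bounded inverse.

A step from $x$ is *defined* if $x,y,z\in D$ and the operators $G'(x)$, $I-aM$ and $I-bM$ are invertible. We denote its result by $R_p(x)$. The pairs $(p,x)$ for which the step is defined form an open set, on which $R_p(x)$ is jointly holomorphic. In all proofs we take $x_*=0$.

**LEMMA 2.1.** *Under (H) there are $c,C>0$, independent of $p$, such that whenever $\omega(p)\|x-x_*\|<c$ the step is defined and*

$$\|R_p(x)-x_*\|\le C\omega(p)^2\|x-x_*\|^6\le\tfrac12\|x-x_*\|.\tag{2.2}$$

*Proof.* Put $u=G'(x)^{-1}G(x)$ and $C_j=G'(x)^{-1}G^{(j)}(x)/j!$. Expanding $G(0)=0$ about $x$ gives $x=u+C_2x^2-C_3x^3+O(\|x\|^4)$. Hence

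$$x=u+C_2u^2+2C_2(u,C_2u^2)-C_3u^3+O(\|x\|^4).$$

Expanding $G'(y)$ about $x$ gives

$$M=\tfrac43C_2u-\tfrac43C_3u^2+O(\|x\|^3).$$

If $\omega\|x\|$ is small, then $\|aM\|,\|bM\|\le\frac12$. With constants independent of $p$, we therefore have

$$H_a(M)=I+\tfrac34M+\tfrac98M^2+O(\omega\|x\|^3),\qquad W_b(M)=I+2C_2u+O(\omega\|x\|^2).$$

It follows that $z=x-H_a(M)u=O(\omega\|x\|^4)$. Moreover,

$$G'(x)^{-1}G(z)=(I-2C_2u)z+O(\|x\|^2\|z\|+\|z\|^2).$$

Thus $R_p(x)=O(\omega\|x\|^2\|z\|+\|z\|^2)=O(\omega^2\|x\|^6)$. Decreasing $c$ gives the second inequality. □

Let $\Omega$ be the set of $(p,x_0)$ for which all steps are defined and $x_n\to x_*$. By the lemma, $(p,x_0)\in\Omega$ exactly when, for some $k$, the first $k$ steps are defined and $\omega(p)\|x_k-x_*\|<c$. In particular, $\Omega$ is open.

**THEOREM 2.2.** *Assume (H). Let $E\subset\mathbb C^2$ be nonempty and compact, and let $0<\rho<\infty$.*

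*(i) The function $-\log r_G$ is the supremum of a family of functions in $\mathcal L$. If $\dim X<\infty$, it belongs to $\mathcal L$.*

*(ii) If $r_G\ge\rho$ on $E$, then*

$$r_G(p)\ge\frac{\rho}{\Phi_E(p)}\qquad\text{for every }p\in\mathbb C^2.\tag{2.3}$$

*(iii) Suppose that for every parameter in $E$ the step is defined on $B(x_*,\rho)$ and maps this ball into itself. Let $\Phi_E(p)<\infty$ and $x_0\in B(x_*,\rho/\Phi_E(p))$. Then the iterates $x_n$ with parameter $p$ are defined, stay in the latter ball, converge to $x_*$, and satisfy*

$$\|x_{n+1}-x_*\|\le\frac{\Phi_E(p)^2}{\rho^5}\,\|x_n-x_*\|^6.\tag{2.4}$$

*Proof.* (i) Fix a unit vector $v\in X$. Let $O_k$ be the set of $(p,t)\in\mathbb C^3$ such that the first $k$ steps from $x_0=tv$ are defined and $\omega(p)\|x_k\|<c$. These sets are open and contain $\mathbb C^2\times\{0\}$. By Lemma 2.1 they increase to $\{(p,t):(p,tv)\in\Omega\}$.

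We show that $O_k$ is pseudoconvex. Put $\kappa(x)=1/\operatorname{dist}(x,X\setminus D)$, with $\kappa=0$ if $D=X$. The distance is positive and concave on the convex set $D$, so $\kappa$ is continuous and convex there. On $O_k$ define

$$\begin{aligned}\Psi={}&|p|+|t|+\frac1{c-\omega(p)\|x_k\|}+\sum_{n<k}\big(\kappa(x_n)+\kappa(y_n)+\kappa(z_n)\big)\\&+\sum_{n<k}\big(\|G'(x_n)^{-1}\|+\|(I-aM_n)^{-1}\|+\|(I-bM_n)^{-1}\|\big).\end{aligned}$$

A continuous convex function of a holomorphic map is plurisubharmonic. This applies to the terms of both sums, and to

$$\omega(p)\|x_k\|=\|x_k\|+\max\{\|ax_k\|,\|bx_k\|\}.$$

Since $s\mapsto1/(c-s)$ is convex and increasing for $s<c$, the function $\Psi$ is continuous and plurisubharmonic.

Take a boundary point of $O_k$. Among the requirements defining $O_k$, listed in the order of computation, consider the first one that fails there. The quantity it concerns is defined and continuous near that point. There are three cases.

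- One of the points $x_n,y_n,z_n$ is not in $D$. Then the corresponding term $\kappa$ tends to infinity.
- An operator is not invertible. Then the norms of the inverses of the nearby operators tend to infinity, by the Banach perturbation lemma.
- We have $\omega(p)\|x_k\|\ge c$. Then equality holds by continuity, and the third term of $\Psi$ tends to infinity.

So $\Psi$ is an exhaustion function, and $O_k$ is pseudoconvex.

Let $r_{v,k}(p)$ be the radius of the largest disc $|t|<\rho'$ in the fibre of $O_k$ over $p$. By (F1) and the bound $r_{v,k}\ge c/\omega$, we have $-\log r_{v,k}\in\mathcal L$. Closed discs are compact, so $r_{v,k}$ increases to

$$r_v(p)=\sup\{\rho':(p,tv)\in\Omega\text{ for all }|t|<\rho'\}.$$

Hence $-\log r_v\in\mathcal L$, as a decreasing limit. The first assertion follows from $r_G=\inf_vr_v$.

If $\dim X<\infty$, closed balls are compact. Since $\Omega$ is open, $r_G$ is then lower semicontinuous. Thus $-\log r_G$ is an upper semicontinuous supremum of plurisubharmonic functions, and it is at most $\log(\omega/c)$. So it lies in $\mathcal L$.

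(ii) For each $v$, the function $\log\rho-\log r_v$ belongs to $\mathcal L$ and is nonpositive on $E$. By (F2), $r_v\ge\rho/\Phi_E$. Now take the infimum over $v$.

(iii) For parameters in $E$, the Schwarz lemma and (2.2) give $\|R_p(x)\|\le\|x\|^6/\rho^5$ on $B(0,\rho)$. Hence $r_G\ge\rho$ on $E$. By (ii), the scheme is defined and converges on $B(0,\rho/\Phi_E(p))$ for every $p$.

Fix a unit vector $v$ and a linear functional $\ell$ of norm one. Put

$$f(p,t)=t^{-4}\ell(R_p(tv)),\qquad f(p,t)^j=\sum_{m\ge0}f_{j,m}(p)t^m\quad(j\ge1).$$

By (2.2), $f$ vanishes to order at least two at $t=0$, and $|f|\le Cc^2$ for $|t|<c/\omega(p)$. The coefficients $f_{j,m}$ are entire, and Cauchy's estimate gives $|f_{j,m}|\le(Cc^2)^j(\omega/c)^m$. So $f_{j,m}$ is a polynomial of degree at most $m$.

For $p\in E$ and $|t|<\rho$ we have $|f|\le\rho^{-3}$, whence $|f_{j,m}|\le\rho^{-3j-m}$ on $E$. For general $p$, write $\Phi=\Phi_E(p)$. By (2.1), $|f_{j,m}(p)|\le\rho^{-3j}(\Phi/\rho)^m$. Therefore

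$$|f(p,t)|^j\le\frac{\rho^{-3j}}{1-|t|\Phi/\rho}\qquad(|t|<\rho/\Phi).$$

Taking $j$-th roots and letting $j\to\infty$ gives $|f|\le\rho^{-3}$ on this disc. The Schwarz lemma improves this to $|f|\le\rho^{-3}(|t|\Phi/\rho)^2$. Since $v$ and $\ell$ are arbitrary, (2.4) follows. The ball is invariant because $\Phi^2\|x\|^5/\rho^5<\Phi^{-3}\le1$ on it. □

**COROLLARY 2.3.** *Assume (H).*

*(i) Let $K\subset\mathbb R^2$ be a compact convex set of parameters $(a,b)$ with positive area. Let $p_0\in K$ with $r_G(p_0)<\infty$, and let $\tau>1$. If $r_G\ge\tau\,r_G(p_0)$ on a measurable set $E\subseteq K$, then*

$$\frac{|E|}{|K|}\le1-\Big(\frac{\tau-1}{\tau+1}\Big)^4.\tag{2.5}$$

*(ii) If $r_G=\infty$ on a measurable set of real parameters with positive area, then $r_G=\infty$ on all of $\mathbb C^2$.*

*Proof.* (i) By inner regularity we may assume that $E$ is compact and has positive area. Fact (F5) extends to complex polynomials $P$ by applying it to $\operatorname{Re}(e^{i\theta}P)$. Also $T_d(\xi)\le J(\xi)^d$ for $\xi\ge1$. Together with (2.3), this gives

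$$\tau\le\Phi_E(p_0)\le J\Big(\frac{1+s}{1-s}\Big)=\frac{1+\sqrt s}{1-\sqrt s}.$$

Thus $\sqrt s\ge(\tau-1)/(\tau+1)$, which is (2.5).

(ii) Choose a compact set $E$ of positive area on which $r_G=\infty$. Suppose that $r_G(p_0)<\infty$ at a real $p_0$. Applying (i) to a square containing $E$ and $p_0$, and letting $\tau\to\infty$, gives $|E|=0$, a contradiction. So $r_G=\infty$ on $\mathbb R^2$. Now apply (2.3) and (F3) to any real rectangle, with $\rho$ arbitrarily large. □

The next result describes the radius as $\gamma\to-1$ or $\alpha\to\infty$. We write $\operatorname{spr}$ for the spectral radius.

**PROPOSITION 2.4.** *Assume (H) and $\dim X<\infty$. Put*

$$T(v)=\tfrac23G'(x_*)^{-1}G''(x_*)(v,\cdot),\qquad\sigma=\max_{\|v\|=1}\operatorname{spr}T(v).$$

*Then $|p|\,r_G(p)\to1/\sigma$ as $|p|\to\infty$, where $1/0=\infty$. In particular, if $\sigma>0$ and $\alpha$ is fixed, then $r_G\sim2|1+\gamma|/(5\sigma)$ as $\gamma\to-1$.*

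*Proof.* We have $M(x)=T(x)+O(\|x\|^2)$. Fix a finite $\theta$ with $0<\theta<1/\sigma$. The operators $I-T(\xi)$ with $\|\xi\|\le\theta$ form a compact set of invertible operators. For $\|x\|\le\theta/|p|$ we have $aM=T(ax)+O(1/|p|)$, and likewise for $b$. So $(I-aM)^{-1}$ and $(I-bM)^{-1}$ exist and are uniformly bounded when $|p|$ is large. Then $H_a(M)$ and $W_b(M)$ are $I+O(\|x\|)$, and $R_p(x)=O(\|x\|^2)$, uniformly in $p$. Hence $r_G(p)\ge\theta/|p|$ for large $|p|$.

Now let $\sigma>0$. Choose a unit vector $v$ and an eigenvalue $\mu$ of $T(v)$ with $|\mu|=\sigma$. Let $\lambda\in\{a,b\}$ satisfy $|\lambda|=|p|$. As $|p|\to\infty$,

$$\det\big(I-\lambda M(tv/\lambda)\big)\to\det\big(I-tT(v)\big)$$

locally uniformly in $t$. By Hurwitz's theorem, the left side has a zero $t_\lambda\to1/\mu$. The step from $t_\lambda v/\lambda$ is not defined, so $|p|\,r_G(p)\le|t_\lambda|\to1/\sigma$. □

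We turn to the converse of Theorem 2.2. The idea is to build a system on which one step of the scheme evaluates prescribed polynomials in its own parameters.

Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$. Call $F\in\mathbb K[t,a,b]$ *admissible* if each of its monomials $t^ma^jb^l$ has $m\ge j+l+22$. Let $g(\xi)=\xi-\xi^2$.

**LEMMA 2.5.** *Given finitely many admissible polynomials $F_i$, there are $n$ and a polynomial map $G:\mathbb K^n\to\mathbb K^n$, with $G(0)=0$ and $G'(0)=I$, that has the following property. For all $p\in\mathbb K^2$ and $t\in\mathbb K$, the scheme for $G$ is defined and converges to $0$ from $(t,0,\dots,0)$ if and only if the scheme for $g$ is defined and converges to $0$ from every $F_i(t,p)$.*

*Proof.* *Step 1: a basis of the admissible polynomials.* For an indeterminate $\theta$ and an integer $k\ge4$, define the formal power series

$$\Lambda=\frac{2\theta}{3(1+\theta)},\qquad U_k=\frac{1-k}{1+\theta},\qquad V_k=\frac{k(1-3^{1-k})}{1+\theta}+2\Lambda U_k,$$

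$$Z_k=-U_k-\frac34V_k-\frac98\,\frac{\Lambda V_k}{1-a\Lambda},\qquad Q=-\frac{W_b(\Lambda)}{1+\theta}.$$

Write $0'=0$ and $j'=j+1$ for $j\ge1$. Let $\pi_{jk}(a)$ be the coefficient of $\theta^{j'}$ in $Z_k$, and let $\psi_l(b)$ be the coefficient of $\theta^{l'}$ in $Q$.

These polynomials have degrees exactly $j$ and $l$. Indeed,

$$\pi_{0k}=\tfrac k4-1+\tfrac k4\,3^{2-k}>0,\qquad\psi_0=-1.$$

For $i\ge1$, the powers $a^i$ and $b^i$ occur with the factor $\Lambda^{i+1}$. So for $j,l\ge1$ the leading terms of $\pi_{jk}$ and $\psi_l$ are

$$-\tfrac98\big(\tfrac23\big)^{j+1}k(1-3^{1-k})\,a^j\qquad\text{and}\qquad-\tfrac32\big(\tfrac23\big)^{l+1}b^l.$$

To each triple $\nu=(m,j,l)$ with $m\ge j+l+22$, attach the integer $k=m-16-j'-l'\ge4$. The part of $\pi_{jk}\psi_l$ of highest total degree is a nonzero multiple of $a^jb^l$. So for fixed $m$ these products form a basis of the polynomials of degree at most $m-22$. We can therefore write

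$$F_i=\sum_\nu c_{i\nu}\,t^m\pi_{jk}(a)\psi_l(b),\tag{2.6}$$

where $\nu$ runs over a finite nonempty set. Let $d$ be the largest $l'$ that occurs.

*Step 2: the system.* The unknowns are two scalars $t,s$, a vector $w_\nu\in\mathbb K^{j'+1}$ for each $\nu$, and a vector $\zeta_i\in\mathbb K^{d+1}$ for each $i$. In each block, $e_0,e_1,\dots$ is the standard basis, $N$ is the nilpotent shift $e_0\mapsto e_1\mapsto\cdots\mapsto0$, and a hat denotes the last coordinate. Put

$$\chi(t,s)=\big(81s(s-162t^4)\big)^2.$$

The components of $G$ are

$$\begin{aligned}
G_t&=t,\qquad G_s=s+t^4,\qquad G_{w_\nu}=(I+tN)w_\nu+t^ke_0,\\
G_{\zeta_i}&=(I+tN)\zeta_i+\chi(t,s)\sum_\nu c_{i\nu}\,\hat w_\nu\,e_{d-l'}-\hat\zeta_i^{\,2}e_d.
\end{aligned}\tag{2.7}$$

Clearly $G(0)=0$ and $G'(0)=I$. The Jacobian is lower triangular. Its diagonal entries are $1$, except for the entries $1-2\hat\zeta_i$.

*Step 3: the first iterate.* Start from $x=(t,0,\dots,0)$, and put $u=G'(x)^{-1}G(x)$. Subscripts denote blocks of a vector. Since $\chi$ and its gradient vanish at $(t,0)$, we find

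$$u_t=t,\qquad u_s=-3t^4,\qquad u_{w_\nu}=t^kU_k(tN)e_0,\qquad u_{\zeta_i}=0.$$

So $(y_t,y_s)=(t/3,2t^4)$, $y_{w_\nu}=-\frac23u_{w_\nu}$ and $y_{\zeta_i}=0$. The function $\chi$ and its gradient also vanish at $(t/3,2t^4)$. Consequently, in both $G'(x)$ and $G'(y)$, each $\zeta_i$ block is decoupled from all other variables.

The matrix $M$ is strictly lower triangular, so the step is defined for every $p$. Its diagonal blocks for $w_\nu$ and $\zeta_i$ are

$$I-(I+tN)^{-1}\big(I+\tfrac t3N\big)=\Lambda(tN).$$

Its only other nonzero entries lie in the $t$ column, in the rows of $s$ and the $w_\nu$. We obtain $(Mu)_t=0$, $(Mu)_s=\frac{104}{27}t^4$, $(Mu)_{\zeta_i}=0$, and

$$(Mu)_{w_\nu}=(I+tN)^{-1}\big[k(1-3^{1-k})t^ke_0-tNy_{w_\nu}\big]+\Lambda(tN)u_{w_\nu}=t^kV_k(tN)e_0.$$

Since $(Mu)_t=0$, further powers of $M$ act on $Mu$ through the diagonal blocks alone. Hence

$$z_t=0,\qquad z_s=\tfrac19t^4,\qquad z_{w_\nu}=t^kZ_k(tN)e_0,\qquad z_{\zeta_i}=0.$$

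The last coordinate of $z_{w_\nu}$ is $t^{k+j'}\pi_{jk}(a)$, and $\chi(0,t^4/9)=t^{16}$. Therefore

$$G_{\zeta_i}(z)=\sum_\nu c_{i\nu}\,t^{16+k+j'}\pi_{jk}(a)\,e_{d-l'}.$$

The third substep gives $(x_1)_t=(x_1)_s=0$ and $(x_1)_{\zeta_i}=Q(tN)G_{\zeta_i}(z)$. The last coordinate of $Q(tN)e_{d-l'}$ is $t^{l'}\psi_l(b)$. By (2.6), the coordinate $\hat\zeta_i$ of $x_1$ is exactly $F_i(t,p)$.

*Step 4: the later iterates.* The point $x_1$ lies in the subspace $S=\{t=s=0\}$. The map $G$ sends $S$ into itself. On $S$ it acts as $g$ on each coordinate $\hat\zeta_i$ and as the identity on the other coordinates. At points of $S$, the Jacobian also preserves $S$.

All the matrices to be inverted are lower triangular. Their diagonal entries in the positions $\hat\zeta_i$ are the numbers inverted by the scalar scheme for $g$, and their other diagonal entries are $1$. So a step from a point of $S$ is defined exactly when all these scalar steps are defined. It then stays in $S$, performs the scalar steps on the $\hat\zeta_i$, and sets the remaining coordinates to zero. This proves the lemma. □

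For the rest of this section $\mathbb K^n$ carries the Euclidean norm. When $\mathbb K=\mathbb R$, the radius $r_G$ refers to real starting points.

**LEMMA 2.6.** *For every compact $K\subset\mathbb K^2$ there is $\eta\in(0,1)$ with the following property. Let $F_i$ be finitely many admissible polynomials, and let $\rho_-,\rho_+:K\to(0,\infty)$ be continuous. Suppose that for each $p\in K$:*

- *$|F_i(t,p)|<\eta$ for all $i$ and all $t\in\mathbb K$ with $|t|\le\rho_-(p)$;*
- *$F_i(t,p)=1$ for some $i$ and some $t\in\mathbb K$ with $|t|\le\rho_+(p)$.*

*Then some polynomial system over $\mathbb K$, with a regular zero at $0$, has its radius of convergence between $\rho_-$ and $\rho_+$ on $K$.*

*Proof.* By Lemma 2.1, choose $\eta$ so that the scheme for $g$ converges to $0$ whenever $|\xi|<\eta$ and $p\in K$. Take $G$ from Lemma 2.5. Its set $\Omega$ is open, as one sees in the real case by complexifying. It contains the compact set

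$$\{(p,(t,0,\dots,0)):p\in K,\ |t|\le\rho_-(p)\}.$$

Put $A=\operatorname{diag}(1,\varepsilon,\dots,\varepsilon)$. For small $\varepsilon>0$ it follows that $(p,Ax)\in\Omega$ whenever $p\in K$ and $\|x\|\le\rho_-(p)$. The map $A$ conjugates the scheme for $G\circ A$ to the scheme for $G$. Thus $r_{G\circ A}\ge\rho_-$ on $K$.

On the other hand, $A$ fixes the $t$ axis, and the scalar scheme started at the root $\xi=1$ stays there. By Lemma 2.5, $r_{G\circ A}\le\rho_+$ on $K$. □

**THEOREM 2.7.** *In the following statements $G$ ranges over polynomial maps of $\mathbb K^n$, with $n$ arbitrary, such that $G(0)=0$ and $G'(0)$ is invertible.*

*(i) Let $\mathbb K=\mathbb C$. For every continuous real-valued $\varphi\in\mathcal L$, every compact $K\subset\mathbb C^2$ and every $\varepsilon>0$, there is $G$ with*

$$|\log r_G+\varphi|<\varepsilon\quad\text{on }K.$$

*(ii) Let $\mathbb K=\mathbb C$. For every nonempty compact $E\subset\mathbb C^2$ and every $p\in\mathbb C^2$,*

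$$\inf_G\ \frac{r_G(p)}{\inf_Er_G}=\frac1{\Phi_E(p)},\tag{2.8}$$

*where the infimum is over those $G$ with $\inf_Er_G<\infty$.*

*(iii) Let $\mathbb K=\mathbb R$. For every compact $K\subset\mathbb R^2$, every continuous $\rho:K\to(0,\infty)$ and every $\varepsilon>0$, there is $G$ whose real radius satisfies $\rho\le r_G\le\rho+\varepsilon$ on $K$.*

*Proof.* (i) Put

$$\tilde\varphi=\max\big\{(1-\theta)\varphi,\ \tfrac12\log(1+|a|^2+|b|^2)-C\big\}.$$

For small $\theta>0$ and large $C$, we have $|\tilde\varphi-\varphi|<\varepsilon/3$ on $K$. Outside a compact set, $\tilde\varphi$ equals the second function in the maximum. Hence

$$h(\xi_0,\xi')=|\xi_0|\exp\tilde\varphi(\xi'/\xi_0)$$

equals $e^{-C}$ times the Euclidean norm near each nonzero point of $\{\xi_0=0\}$. So $h$ extends to a function on $\mathbb C^3$ that satisfies the hypotheses of (F4).

Apply (F4) on the plane $\xi_0=1$. By compactness of $K$, finitely many polynomials suffice, and we raise them to powers to obtain a common degree $d$. This gives polynomials $P_i(a,b)$ of degree at most $d$ such that $\Pi=\max_i|P_i|$ satisfies

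$$\big|d^{-1}\log\Pi-\tilde\varphi\big|<\varepsilon/3\quad\text{on }K.$$

Taking further powers makes $d$ as large as we wish without changing $d^{-1}\log\Pi$.

The polynomials $F_i=t^{d+22}P_i$ are admissible. Lemma 2.6 applies with

$$\rho_-=\Big(\frac{\eta}{2\Pi}\Big)^{1/(d+22)},\qquad\rho_+=\Pi^{-1/(d+22)}.$$

Since $\eta$ depends only on $K$, both functions $-\log\rho_\pm$ are within $\varepsilon/3$ of $d^{-1}\log\Pi$ on $K$ once $d$ is large. This proves (i).

(ii) The inequality $\ge$ is (2.3). For the reverse, let $\deg P\le d$ and $|P|\le1$ on $E$. Apply (i) to $\varphi=d^{-1}\log\max\{1,|P|\}$ and $K=E\cup\{p\}$. The resulting system satisfies

$$\frac{r_G(p)}{\inf_Er_G}\le e^{2\varepsilon}\max\{1,|P(p)|\}^{-1/d}.$$

Now let $\varepsilon\to0$ and use (2.1).

(iii) Let $t_1=\max_K\rho+\varepsilon$. The admissible polynomials form an algebra that contains $t^{22}$, $t^{23}$, $t^{23}a$ and $t^{23}b$. On $\{t\ne0\}$ this algebra separates points and has no common zero. By the Stone–Weierstrass theorem, it is dense in the continuous functions on $[-t_1,t_1]\times K$ that vanish at $t=0$.

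Choose an admissible $F$ such that, on this set,

$$\Big|F(t,p)-\frac2\varepsilon\max\{0,|t|-\rho(p)\}\Big|<\eta.$$

Then $|F|<\eta$ for $|t|\le\rho(p)$. Also $F(0,p)=0$ and $F(\rho(p)+\varepsilon,p)>1$, so $F(\cdot,p)$ takes the value $1$ between these points. Apply Lemma 2.6 with $\rho_-=\rho$ and $\rho_+=\rho+\varepsilon$. □

**REMARK 2.8.**

(a) If $E$ lies in an algebraic curve, then $\Phi_E=\infty$ off that curve. If $E$ is finite, then $\Phi_E=\infty$ off $E$. By (2.8), knowing the radii of finitely many members therefore gives no dimension-free lower bound for any other member. By (F3), a radius valid on a real rectangle, however small, gives a positive bound for every member.

(b) Every member is far better than the others on some system. To see this, apply Theorem 2.7(i) to $\varphi(p)=\log\max\{|p-p_0|,\theta\}$ with $\theta$ small. Then $r_G(p_0)/r_G(p)$ is as large as we wish, uniformly on any given compact set not containing $p_0$. Corollary 2.3 shows that large gains are always confined to small sets of parameters.

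(c) The bound (2.5) cannot be lowered. Let $K$ be a triangle with vertex $p_0$. Let $\ell$ be the affine function with $\ell(p_0)=0$ and $\ell=1$ on the opposite side. For $0<s<1$, the function
$$\varphi=\log J\Big(\frac{2\ell-1-s}{1-s}\Big)$$
is continuous and belongs to $\mathcal L$. It vanishes on the fraction $1-s^2$ of $K$, and $e^{\varphi(p_0)}=(1+\sqrt s)/(1-\sqrt s)$. Apply Theorem 2.7(i), and let $\sqrt s$ decrease to $(\tau-1)/(\tau+1)$.

(d) Theorem 2.2 can be used for a real equation through a holomorphic extension. By Theorem 2.7(iii), its hypothesis must then be checked on the complex ball, even for polynomial systems.

(e) The dimension in Theorem 2.7 grows with the required accuracy. We do not determine which radius functions occur in a fixed dimension.

## 3. Numerical examples

All values below are rounded evaluations of closed formulas.

**EXAMPLE 3.1.** Consider the motivating example (1.5), with the Euclidean norm and $x_*=0$. At $x=(t,w)$, the matrix $M$ is lower triangular with diagonal entries $0$ and $1-e^{-2t/3}$. So the step is defined exactly when

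$$\lambda(1-e^{-2t/3})\ne1\qquad\text{for }\lambda=a\text{ and }\lambda=b.$$

In that case $x_1$ lies on the line $t=0$. There $G$ is the identity and $M$ is nilpotent, so $x_2=0$. Hence

$$r_G(a,b)=\min\{\varrho(a),\varrho(b)\},\qquad\varrho(\lambda)=\tfrac32\big|\operatorname{Log}(1-1/\lambda)\big|,\qquad\varrho(0)=\varrho(1)=\infty,$$

where $\operatorname{Log}$ is the principal logarithm. The scheme converges globally exactly for $(\alpha,\gamma)\in\{0,\frac43\}\times\{0,\frac23\}$. So global convergence for some members does not imply it for all, and Corollary 2.3(ii) needs a hypothesis on the size of the set.

On $E=[0,1]^2$ the smallest radius is $\rho=3\pi/2$. From this one number, (2.3) and (F3) give the following bounds.

| $(\alpha,\gamma)$ | $a=b$ | $\Phi_E$ | bound (2.3) | true radius |
|---|---|---|---|---|
| $(2,\ 3/2)$ | $3/2$ | $3.732$ | $1.263$ | $1.648$ |
| $(8/3,\ 4)$ | $2$ | $5.828$ | $0.809$ | $1.040$ |
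| $(4,\ -6)$ | $3$ | $9.899$ | $0.476$ | $0.608$ |
| $(40/3,\ -4/3)$ | $10$ | $37.974$ | $0.124$ | $0.158$ |

The ratio of the bound to the true radius tends to $\pi/4$ as $|p|\to\infty$.

**EXAMPLE 3.2.** Let $E=[\frac{23}{24},\frac{25}{24}]\times[1,3]$ be the closure of the window (1.4). Suppose that $G$ satisfies (H) and that $r_G\ge\rho$ on $E$.

The member $(\alpha,\gamma)=(2,\frac32)$, whose first two substeps are Jarratt's method, then has radius at least $\rho/(12+\sqrt{143})>\rho/24$. The member $\alpha=\gamma=0$, which inverts only $G'(x_n)$, has radius at least $\rho/(24+\sqrt{575})>\rho/48$. By (2.8), the constants $12+\sqrt{143}$ and $24+\sqrt{575}$ are optimal.

**EXAMPLE 3.3.** Let $G$ satisfy (H), and suppose that the member $\alpha=\gamma=0$ has finite radius $r_0$. Let $K$ be any compact convex region of real $(a,b)$ that contains the origin. By (2.5), the members with radius at least $12r_0$ fill at most $48.8\%$ of $K$. Those with radius at least $100r_0$ fill at most $7.7\%$. These figures do not depend on the equation, the dimension or $K$.

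**EXAMPLE 3.4.** Take the operator of [1, Example 3.1],

$$G(x,y,z)=\Big(e^x-1,\ \frac{e-1}2y^2+y,\ z\Big),$$

on $\mathbb C^3$ with the maximum norm. Here $T(v)=\frac23\operatorname{diag}(v_1,(e-1)v_2,0)$, so $\sigma=\frac23(e-1)$. With the other parameter fixed, Proposition 2.4 gives

$$r_G\sim\frac{3|1+\gamma|}{5(e-1)}\approx0.349\,|1+\gamma|\quad(\gamma\to-1),\qquad r_G\sim\frac{2}{(e-1)|\alpha|}\approx\frac{1.164}{|\alpha|}\quad(\alpha\to\infty).$$

So the true ball of convergence shrinks to a point as $\gamma$ approaches the excluded value $-1$. For the dynamics near a degenerate parameter of another family of root-finding methods, see [5].
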